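# Convex Calibrated Surrogates for Linear-fractional Utility in Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The F$_\beta$-measure and the Jaccard index are ratios of expectations, and their optimal decision thresholds depend on the unknown distribution. Existing methods for such *linear-fractional metrics* estimate a threshold separately, search over cost-sensitive problems, or optimize a non-convex ratio. We show that one smooth convex program suffices. First, we construct a jointly convex per-example loss with one shared scalar. It is calibrated without noise or continuity assumptions and has a square-root regret bound. Second, we prove that no convex per-example loss with finitely many shared parameters in a compact set can improve on the square root. Third, we pass this barrier by maximizing over a second scalar, which gives a smooth convex surrogate with a *linear* regret bound. We also determine exactly when the F$_\beta$ and Jaccard surrogates of Bao and Sugiyama (2020) are calibrated. This answers their open question and shows that their sufficient conditions need correction.

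## 1 Introduction

Under class imbalance, binary classifiers are commonly judged by the F$_\beta$-measure or the Jaccard index. Both are linear-fractional functions of the confusion matrix (Koyejo et al., 2014). For the accuracy, one can minimize a fixed convex risk and convert its excess into a bound on the excess error (Bartlett et al., 2006). For a linear-fractional metric, the obstacle is that the correct misclassification costs depend on the best achievable value of the metric.

The strongest existing guarantees handle this value outside the convex problem. Plug-in rules estimate the class-posterior probability and find a threshold by a separate procedure (Kotłowski and Dembczyński, 2017; Della Vecchia, 2026; Kotłowski et al., 2026). Cost-sensitive methods have linear regret bounds when the optimal value is given, and locate it by repeated training (Mao et al., 2025). Bao and Sugiyama (2020) instead proposed a single surrogate utility, which is quasi-concave where it is non-negative. They stated qualitative calibration results for distributions with a large enough optimal surrogate value, and asked for necessary conditions.

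We seek a single surrogate that is convex and smooth, with a quantitative guarantee at every noise level.

**Contributions:**

(i) *Calibrated M-estimation* (Theorem 6): A smooth, jointly convex per-example loss bounds the utility regret by $O(\sqrt\varepsilon)$, where $\varepsilon$ is the excess surrogate risk.

(ii) *Matching lower bound* (Theorem 7): This order is optimal for convex per-example losses, smooth or not.

(iii) *Linear regret* (Theorem 8): A smooth convex surrogate with a one-dimensional inner maximization bounds the utility regret by $\varepsilon$ itself.

(iv) *Necessary and sufficient conditions* (Theorem 9): The F$_\beta$ surrogate of Bao and Sugiyama is calibrated for no convex non-increasing loss. Their Jaccard surrogate is calibrated exactly for suitably scaled hinge-type losses.

## 2 Preliminaries

Let $(X,Y)\in\mathcal X\times\{0,1\}$ have law $\mathbb P$, and put $\pi=\mathbb E Y$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. A classifier is a measurable map $h:\mathcal X\to[0,1]$ giving the probability of predicting $1$. We omit the argument $X$ inside expectations, and write $\mathrm{clip}_I$ for the projection onto an interval $I$.

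**Definition 1 (Linear-fractional utility).** Let $a,b:\{0,1\}^2\to\mathbb R$, extended to $\mathbb R^2$ so as to be affine in each argument. The utility of $h$ is
$$\mathcal U(h)=\frac{N(h)}{D(h)},\qquad N(h)=\mathbb E\,a(h,\eta),\quad D(h)=\mathbb E\,b(h,\eta).$$
We call $\mathbb P$ *admissible* if $\inf_hD(h)>0$ and $0\le\mathcal U(h)\le1$ for all $h$.

Throughout, $\mathbb P$ is admissible, $d>0$ is any lower bound on $D$, and $\lambda^*=\sup_h\mathcal U(h)$. Define
$$c_\lambda(p,q)=a(p,q)-\lambda b(p,q),\qquad \Delta_\lambda(q)=c_\lambda(1,q)-c_\lambda(0,q),$$
$$g_\lambda(q)=\max_{p\in[0,1]}c_\lambda(p,q),\qquad G(\lambda)=\mathbb E\,g_\lambda(\eta).$$
Let $e_\lambda$ and $w_\lambda$ be the slopes of the affine functions $c_\lambda(0,\cdot)$ and $\Delta_\lambda$. We make two assumptions on the metric:

- $b\ge0$ on $\{0,1\}^2$.
- $w_\lambda>0$ for $\lambda\in[0,1]$, so that $\Delta_\lambda(q)=w_\lambda(q-t_\lambda)$ for a threshold $t_\lambda$.

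Both follow from the hypotheses of the general calibration theorem of Bao and Sugiyama (2020, App. A.4) when the denominator is positive. Put $B=\max_{\{0,1\}^2}b$, $W=\max_{\lambda\in[0,1]}w_\lambda$, and $\gamma=1+\beta^2$. For the first two metrics in Table 1, admissibility means only that $\pi>0$.

**Table 1:** Examples of linear-fractional metrics.

| | F$_\beta$-measure | Jaccard index | Gower–Legendre index ($\alpha>0$) |
|---|---|---|---|
| $a(p,y)$ | $\gamma py$ | $py$ | $py+(1-p)(1-y)$ |
| $b(p,y)$ | $p+\beta^2y$ | $p+y-py$ | $a+\alpha(1-a)$ |
| $\Delta_\lambda(q)$ | $\gamma q-\lambda$ | $(1+\lambda)q-\lambda$ | $(1-\lambda+\alpha\lambda)(2q-1)$ |
| $d$ | $\beta^2\pi$ | $\pi$ | $\min\{1,\alpha\}$ |

The following facts are standard (Dinkelbach, 1967; Parambath et al., 2014). Let $h_\lambda=\mathbf 1\{\Delta_\lambda(\eta)>0\}$ and $h^*=h_{\lambda^*}$.

**Lemma 2.** We have $G(\lambda^*)=0$, and $d(\lambda'-\lambda)\le G(\lambda)-G(\lambda')\le B(\lambda'-\lambda)$ for $\lambda<\lambda'$. For all $h$ and $\lambda$,
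$$G(\lambda)+D(h)\,(\lambda-\mathcal U(h))=\mathbb E\big[|\Delta_\lambda(\eta)|\,|h-h_\lambda|\big].\tag{1}$$
In particular, $\mathcal U(h^*)=\lambda^*$. If classifiers $h,p$ satisfy $|h-h^*|\le\kappa|p-h^*|$ pointwise, then
$$\lambda^*-\mathcal U(h)\le\frac{\kappa B}{d}\,(\lambda^*-\mathcal U(p)).\tag{2}$$

*Proof.* Pointwise maximization gives $G(\lambda)=\max_h\{N(h)-\lambda D(h)\}$. Since $d\le D\le B$, the first two claims follow. Eq. (1) is the expectation of $g_\lambda(\eta)-c_\lambda(h,\eta)=|\Delta_\lambda(\eta)||h-h_\lambda|$. Setting $\lambda=\lambda^*$ in (1) gives the rest. ∎

## 3 Surrogate Risks and Optimization

We state our surrogates as convex risks, whose negatives are concave surrogate utilities. Scores $f$ range over $\mathbb L^2(\mathbb P_X)$. Both constructions use the Fenchel–Young form (Blondel et al., 2020). The lemmas of this section are proved in App. B.

### 3.1 Decomposable Surrogate

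By Lemma 2, $\lambda^*$ minimizes the convex function $-\int_0^\lambda G$. This function involves $\eta$, so it is not an average of observable losses. Convex conjugation in $\eta$ removes that dependence and preserves convexity in $\lambda$. For $\lambda\in[0,1]$, define
$$\Psi(q,\lambda)=\frac{q^2}2+\int_0^\lambda g_r(q)\,\mathrm dr,\qquad L(u,\lambda,y)=\max_{q\in[0,1]}\{u(q-y)-\Psi(q,\lambda)\}.\tag{3}$$
The maximizer $q_L(u,\lambda)$ is unique and independent of $y$. The risk and the classifier of a pair $(f,\lambda)$ are
$$\mathcal R_L(f,\lambda)=\mathbb E\,L(f(X),\lambda,Y),\qquad h_L=\mathbf 1\{\Delta_\lambda(q_L(f,\lambda))>0\}.$$

**Lemma 3.** The loss $L$ is jointly convex in $(u,\lambda)$. On $\mathbb R\times[0,1]$ it has the bounded Lipschitz gradient $(q_L-y,\,-g_\lambda(q_L))$.

For the F$_\beta$-measure, put $v=u+\beta^2\lambda^2/2$. Then
$$q_L=\mathrm{clip}_{[0,1]}\max\Big\{\frac v{1+\gamma^2},\;v-\gamma\lambda\Big\},$$
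and the prediction is positive exactly when $v>(\gamma+1/\gamma)\lambda$. This loss needs no information about $\mathbb P$, not even $\pi$.

### 3.2 Saddle-point Surrogate

For decomposable targets, Cao et al. (2025) obtain linear regret by placing the target Bayes risk inside the conjugate. Here that risk is $-g_{\lambda^*}$, which is unknown. We therefore insert $-sg_\lambda$, where $s$ is a multiplier for the equation $G(\lambda)=0$. It plays the role of the scale variable of Charnes and Cooper (1962).

Let $I$ be the smallest interval containing $[0,1]$ and all $t_\lambda$ with $\lambda\in[0,1]$. In Table 1, $I=[0,1]$. Put
$$J=[1/B,\,2/d],\qquad\mu=16B^2/d^2,\qquad\omega(\lambda)=\lambda+\lambda^2/2.$$
For $s\in J$ and $\lambda\in[0,1]$, define
$$M(u,s,\lambda,y)=\max_{q\in I}\Big\{u(q-y)-\frac\mu2q^2-s\,g_\lambda(q)\Big\}-\omega(\lambda),\tag{4}$$
$$\mathcal R_M(f,s)=\max_{\lambda\in[0,1]}\mathbb E\,M(f(X),s,\lambda,Y).$$
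The only prior information required is the lower bound $d$. The maximizer $q_M$ in (4) is explicit:
$$p_M=\mathrm{clip}_{[0,1]}\frac{u-\mu t_\lambda-se_\lambda}{sw_\lambda},\qquad q_M=\mathrm{clip}_I\frac{u-se_\lambda-sw_\lambda p_M}{\mu}.\tag{5}$$
We use $p_M(u,s,\lambda)$ as the prediction.

**Lemma 4.** The loss $M$ is convex in $(u,s)$, and $M+\lambda^2/4$ is concave in $\lambda$. The loss has the bounded Lipschitz gradient
$$\nabla_{(u,s,\lambda)}M=\big(q_M-y,\;-g_\lambda(q_M),\;s\,b(p_M,q_M)-1-\lambda\big).\tag{6}$$
The risk $\mathcal R_M$ is convex and has a Lipschitz gradient on $\mathbb L^2(\mathbb P_X)\times J$.

For a model that is linear in its parameters, training with $L$ is thus a smooth convex minimization, and training with $M$ is a smooth convex–concave problem. In both cases one example gives an unbiased gradient of the expected loss.

## 4 Calibration Analysis: From Excess Risk to Utility Regret

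The proofs for this section are in App. A. A star on a risk denotes its infimum over all scores and auxiliary parameters.

**Definition 5 (Calibration).** A surrogate is *calibrated* if, for every admissible $\mathbb P$ and every sequence whose surrogate values tend to the optimum, the utilities of the associated classifiers tend to $\lambda^*$.

This is the notion used by Bao and Sugiyama (2020).

**Decomposable surrogates:** Ordinary M-estimation with $L$ is calibrated, with an explicit rate.

**Theorem 6 (Square-root regret).** For every admissible $\mathbb P$, every $f$, and every $\lambda\in[0,1]$,
$$\lambda^*-\mathcal U(h_L)\le\frac{\sqrt{2(W^2+B)}}{d}\,\sqrt{\mathcal R_L(f,\lambda)-\mathcal R_L^*}.$$

For the F$_\beta$-measure the constant is $\sqrt{2(\gamma^2+\gamma)}/(\beta^2\pi)$. Kotłowski and Dembczyński (2017) obtain $\sqrt2\gamma/(\beta^2\pi)$ for a 1-strongly proper loss when the population-optimal threshold is supplied. Learning the threshold inside the convex program changes the constant by a factor below $\sqrt2$.

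The square root cannot be avoided by a better loss, a better prediction rule, or more parameters.

**Theorem 7 (Lower bound).** Let $\mathcal U$ be the F$_\beta$-measure or the Jaccard index. Let $\Theta$ be a non-empty compact convex subset of an open convex set $\Theta'\subset\mathbb R^k$. Let $\ell:\mathbb R^j\times\Theta'\times\{0,1\}\to\mathbb R$ be bounded below and jointly convex in its first two arguments. Consider the risk $\mathbb E\,\ell(f(X),\theta,Y)$ over measurable $f$ and $\theta\in\Theta$.

There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, there are distributions $\mathbb P_+,\mathbb P_-$ on $[0,1]\times\{0,1\}$ with $\pi=1/2$ for which:

1. one pair $(f,\theta)$ has excess risk at most $\varepsilon$ under both;
2. every classifier has utility regret at least $c\sqrt\varepsilon$ under one of them.

The loss $L$ is in this class, because (3) remains jointly convex and bounded below for $\lambda\in(-1,2)$. The theorem also separates these metrics from decomposable ones, for which calibrated polyhedral losses have linear regret bounds (Frongillo and Waggoner, 2021).

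**Saddle-point surrogate:** A maximization over one scalar removes the barrier.

**Theorem 8 (Linear regret).** Let $\mathbb P$ be admissible with $D\ge d$. Take any $f$ and $s\in J$, and put $\varepsilon=\mathcal R_M(f,s)-\mathcal R_M^*$.

(a) If $\hat\lambda$ attains the maximum defining $\mathcal R_M(f,s)$, the randomized classifier $\hat p=p_M(f,s,\hat\lambda)$ satisfies
$$\lambda^*-\mathcal U(\hat p)\le\varepsilon.$$

(b) There is $\varepsilon_0>0$, depending only on the metric and $d$, with the following property. If $\lambda\in[0,1]$ satisfies $\mathbb E\,M(f,s,\lambda,Y)\ge\mathcal R_M(f,s)-\varepsilon_0$, the deterministic classifier $h_M=\mathbf 1\{p_M(f,s,\lambda)>1/2\}$ satisfies
$$\lambda^*-\mathcal U(h_M)\le\frac{4B}d\,\varepsilon.$$

By (b), prediction requires the inner maximizer only to a fixed accuracy, however small $\varepsilon$ is.

**Margin-based surrogates:** Let $\phi:\mathbb R\to[0,\infty)$ be convex and non-increasing. Put $\mathsf{FN}_\phi=\mathbb E[\eta\phi(f)]$ and $\mathsf{FP}_\phi=\mathbb E[(1-\eta)\phi(-f)]$. The surrogates of Bao and Sugiyama (2020), which predict $\mathbf 1\{f>0\}$, are
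$$\mathcal U^{\mathsf F}_\phi(f)=\frac{\gamma(\pi-\mathsf{FN}_\phi)}{\gamma\pi+\mathsf{FN}_\phi+\mathsf{FP}_\phi},\qquad\mathcal U^{\mathsf{Jac}}_\phi(f)=\frac{\pi-\mathsf{FN}_\phi}{\pi+\mathsf{FP}_\phi}.$$
They call $\phi$ *$\tau$-discrepant* if its one-sided derivatives satisfy $\phi'_+(0)\ge\tau\phi'_-(0)$.

**Theorem 9 (Characterization).**

(a) $\mathcal U^{\mathsf F}_\phi$ is not calibrated for any such $\phi$.

(b) $\mathcal U^{\mathsf{Jac}}_\phi$ is calibrated if and only if there is $u_0>0$ with $\phi(u)=\frac12(1-u/u_0)_+$ for all $u\ge-u_0$.

(c) Suppose that $\inf\phi=0$ and $\phi$ is $\tau$-discrepant, with $0<\tau<\beta^2/(2+\beta^2)$ for the F$_\beta$-measure or $0<\tau<1$ for the Jaccard index. Then calibration fails on distributions whose optimal surrogate utility is arbitrarily close to $1$.

**Remark:** Bao and Sugiyama (2020, Theorems 9 and 10) require the optimal surrogate utility to exceed a constant, which is below $1$ for these $\tau$. By (c), the conclusions of those theorems fail for the discrepant logistic loss proposed there. Their proofs assume differentiability to derive a stationarity equation. That equation is unavailable where the optimal score lies at the kink of $\phi$, as it does in our counterexample.

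## 5 Consistency Analysis: From Samples to Population

Let $\mathcal F\subset\mathbb L^2(\mathbb P_X)$ have Rademacher complexity $\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(X_i)$. Replace the expectations in $\mathcal R_L$ and $\mathcal R_M$ by averages over $n$ i.i.d. examples, and minimize over $\mathcal F\times[0,1]$ and $\mathcal F\times J$, respectively. We assume that the minimizers exist and that all quantities involved are measurable.

Let $\hat h_L$ and $\hat h_M$ be the resulting deterministic classifiers, where $\hat h_M$ uses the empirical inner maximizer. Let $A_L$ and $A_M$ be the infima of the two excess risks over these sets.

**Theorem 10 (Finite-sample bounds).** For a constant $C$ depending only on the metric and $d$,
$$\mathbb E[\lambda^*-\mathcal U(\hat h_L)]\le C\big(A_L+\mathfrak R_n(\mathcal F)+n^{-1/2}\big)^{1/2},$$
$$\mathbb E[\lambda^*-\mathcal U(\hat h_M)]\le C\big(A_M+\mathfrak R_n(\mathcal F)+n^{-1/2}\big).$$

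The proof is in App. C. These bounds concern the true utility and need no identifiability assumption. Both risks are Lipschitz in $f$ for the $\mathbb L^1$-norm. Hence both methods are consistent along increasing classes $\mathcal F_n$ whose union is dense in $\mathbb L^1(\mathbb P_X)$ and which satisfy $\mathfrak R_n(\mathcal F_n)\to0$.

## 6 Related Work

*(i) Direct surrogates:* Eban et al. (2017) combine hinge bounds with a linear-fractional change of variables, without a calibration result. Bao and Sugiyama (2020) pose the problem studied here. Nordström et al. (2023) prove a calibration result for the non-convex soft-Dice objective, and the sufficiency half of Theorem 9(b) uses the same rounding idea. The convex surrogates of Zhang et al. (2020) concern the instance-wise multi-label F-measure, which does decompose over examples.

*(ii) Plug-in rules:* Kotłowski and Dembczyński (2017) give square-root bounds for a proper loss followed by threshold tuning. Della Vecchia (2026) estimates the threshold from unlabeled data, and Kotłowski et al. (2026) track the root of $G$ online. Zhang et al. (2018) express the F-measure threshold as the minimizer of a strongly convex function involving $\eta$. This is the closest precursor of the integral in (3). All of these methods learn $\eta$ with a separate objective.

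*(iii) Cost-sensitive reductions:* Parambath et al. (2014) search over costs. Mao et al. (2025) prove $\mathcal H$-consistency and finite-sample bounds for this approach, and Mohri and Zhong (2026a) treat the multi-label case. Smooth losses with linear regret are known for decomposable targets (Cao et al., 2025; Mohri and Zhong, 2026b). Using them within such a reduction still leaves the search for $\lambda^*$.

**Remark:** Table 2 compares the approaches. To our knowledge, Theorem 8 is the first linear regret bound for these metrics from a single smooth convex surrogate that does not depend on $\lambda^*$. Our bounds are relative to the Bayes optimum, so a misspecified model incurs approximation error. Like plug-in rules, our optimal scores encode $\eta$.

**Table 2:** Comparison of guarantees.

| Method | Single objective | Convex | Regret bound |
|---|---|---|---|
| Bao and Sugiyama (2020) | yes | no | see Theorem 9 |
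| Plug-in | no | first stage | $\sqrt\varepsilon$, with tuned threshold |
| Cost-sensitive | no | for each cost | $\varepsilon$, given $\lambda^*$ |
| $\mathcal R_L$ | yes, per-example | yes | $\sqrt\varepsilon$, optimal in its class |
| $\mathcal R_M$ | yes | yes | $\varepsilon$ |

## 7 Conclusion

Linear-fractional metrics admit smooth convex calibrated surrogates. One shared scalar makes M-estimation possible, with a square-root regret bound that finitely many further shared parameters cannot improve. One additional maximizing scalar gives a linear bound. Our results are theoretical, and an empirical comparison remains to be done.

# Supplementary Material

## A Proofs for Section 4

### A.1 Proof of Theorem 6

Write $\hat q=q_L(f,\lambda)$. The conditional risk is $\max_{q\in[0,1]}\{f\cdot(q-\eta)-\Psi(q,\lambda)\}$. The maximand is 1-strongly concave and equals $-\Psi(\eta,\lambda)$ at $q=\eta$. Hence
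$$\mathcal R_L(f,\lambda)\ge\tfrac12\mathbb E(\hat q-\eta)^2-\tfrac12\mathbb E\eta^2-\int_0^\lambda G.$$
If $f(x)$ is the right derivative of $\Psi(\cdot,\lambda)$ at $\eta(x)$, then $f$ is bounded and measurable, $\hat q=\eta$, and equality holds. By Lemma 2, therefore, $\mathcal R_L^*=-\frac12\mathbb E\eta^2-\int_0^{\lambda^*}G$.

The function $G$ is decreasing and $B$-Lipschitz, and it vanishes at $\lambda^*$. Thus $\int_\lambda^{\lambda^*}G\ge G(\lambda)^2/(2B)$, and
$$\mathcal R_L(f,\lambda)-\mathcal R_L^*\ge\tfrac12\mathbb E(\hat q-\eta)^2+\frac{G(\lambda)^2}{2B}.\tag{7}$$

Where $h_L\ne h_\lambda$, zero lies between $\Delta_\lambda(\hat q)$ and $\Delta_\lambda(\eta)$, so $|\Delta_\lambda(\eta)|\le W|\hat q-\eta|$. By (1),
$$\lambda-\mathcal U(h_L)\le\frac{W\,\mathbb E|\hat q-\eta|-G(\lambda)}{D(h_L)}.$$
If $\lambda\le\lambda^*$, then $G(\lambda)\ge0$ and $\lambda^*-\lambda\le G(\lambda)/d$. If $\lambda>\lambda^*$, the left side already exceeds $\lambda^*-\mathcal U(h_L)$. In both cases,
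$$\lambda^*-\mathcal U(h_L)\le\frac{W\,\mathbb E|\hat q-\eta|+|G(\lambda)|}{d}.$$
The Cauchy–Schwarz inequality and (7) finish the proof. ∎

### A.2 Proof of Theorem 7

The Jaccard index equals $\mathrm F_1/(2-\mathrm F_1)$, so its regret is at least half the F$_1$ regret. It therefore suffices to treat F$_\beta$, for which $B=\gamma$ and $\Delta_\lambda(q)=\gamma q-\lambda$.

Take $\eta(x)=x$, so that a distribution is specified by its marginal $\nu$. All marginals below are concentrated on countable sets. Define
$$H(q,\theta)=\inf_u\{q\,\ell(u,\theta,1)+(1-q)\,\ell(u,\theta,0)\}.$$
This function is convex in $\theta$. It is concave in $q$, hence continuous in $q\in(0,1)$. It is bounded uniformly in $q$ on compact subsets of $\Theta'$, so its $\theta$-subgradients at any fixed $\theta$ are bounded uniformly in $q$. The optimal risk is $\min_{\theta\in\Theta}\int H(q,\theta)\,\mathrm d\nu$.

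**Step 1: a distribution at which the optimal risk is smooth.** The marginals $\delta_{1/2}$ and $(\delta_0+\delta_1)/2$ have optimal utilities $\gamma/(\gamma+1)$ and $1$. Mix each with a small amount of a probability measure on $Q=\mathbb Q\cap[0,1]$ that has mean $1/2$ and charges every point of $Q$. This gives $\nu_0,\nu_1$ with optimal utilities $\lambda_0<\lambda_1$.

Put $\sigma=\nu_1-\nu_0$ and $\nu_r=\nu_0+r\sigma$, and let $\lambda_r$ be the optimal utility of $\nu_r$. For $0<r<1$, Lemma 2 gives $\lambda_0<\lambda_r<\lambda_1$, and hence $\int g_{\lambda_r}\mathrm d\sigma>0$. Consequently $r\mapsto\lambda_r$ is strictly increasing.

The function $V(r)=\min_\theta\int H(q,\theta)\,\mathrm d\nu_r$ is concave, so it has a second-order expansion at almost every $r$. Choose such an $r\in(0,1)$ for which $t=\lambda_r/\gamma\in(0,1)$ is irrational. Write $\nu=\nu_r$, $\bar\lambda=\lambda_r$, and $\kappa=\int g_{\bar\lambda}\,\mathrm d\sigma>0$, and let $\theta_0$ attain $V(r)$.

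For a finite non-negative measure $\xi$, set
$$\mathcal E(\xi)=\max_{\theta\in\Theta}\int\big[H(q,\theta_0)-H(q,\theta)\big]\,\mathrm d\xi.$$
This functional is subadditive and positively homogeneous. The affine function $r'\mapsto\int H(q,\theta_0)\,\mathrm d\nu_{r'}$ dominates $V$ and touches it at $r$, so it is the tangent there. Thus, for some $C$ and all small $\delta>0$,
$$\mathcal E(\nu_{r\pm\delta})\le C\delta^2.\tag{8}$$

**Step 2: inserting an atom at the threshold.** The subdifferential of $\sum_{q\in Q}\nu(q)H(q,\cdot)$ at $\theta_0$ is the set of sums $\sum_q\nu(q)v_q$ with $v_q\in\partial_\theta H(q,\theta_0)$. Indeed, both sets are compact and convex, and their support functions agree by dominated convergence. By optimality of $\theta_0$, we can therefore choose the $v_q$ so that $\bar v=\sum_q\nu(q)v_q$ satisfies
$$\langle\bar v,\theta-\theta_0\rangle\ge0\quad\text{for all }\theta\in\Theta.\tag{9}$$

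Choose rationals tending to $t$ along which $v_q$ converges, and call the limit $v_t$. Continuity of $H$ in $q$ gives $v_t\in\partial_\theta H(t,\theta_0)$. For $q\in Q\cup\{t\}$, put
$$z(q)=(v_q,\;g_{\bar\lambda}(q),\;q,\;1)\in\mathbb R^{k+3}.$$
The vector $z(t)$ is a limit of vectors $z(q)$ with $q\in Q$. Linear subspaces of $\mathbb R^{k+3}$ are closed, so $z(t)=\sum_i\alpha_iz(q_i)$ for finitely many $q_i\in Q$ and real $\alpha_i$. Fix $m>0$ so small that
$$\nu'=\nu+m\Big(\delta_t-\sum_i\alpha_i\delta_{q_i}\Big)\ge\nu/2.$$

Since $\int z\,\mathrm d\nu'=\int z\,\mathrm d\nu$, the measure $\nu'$ is a probability measure with mean $1/2$, and $\int g_{\bar\lambda}\,\mathrm d\nu'=0$. Moreover, $\int v_q\,\mathrm d(\nu'-\nu/2)=\bar v/2$. The subgradient inequality and (9) then give
$$\mathcal E(\nu'-\nu/2)=0.\tag{10}$$

**Step 3: moving the threshold across the atom.** Let $\mathbb P_\pm$ have the marginals
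$$\nu_\pm=\nu'\pm\tfrac\delta2\sigma=(\nu'-\nu/2)+\tfrac12\nu_{r\pm\delta}.$$
These are probability measures with mean $1/2$ and mass $m$ at $t$. By (8) and (10), $\mathcal E(\nu_\pm)\le C\delta^2/2$. For each $q\in Q\cup\{t\}$, choose $f(q)$ with conditional risk within $\delta^2$ of $H(q,\theta_0)$. Then $(f,\theta_0)$ has excess risk at most $(1+C/2)\delta^2$ under both distributions.

On the other hand, $\int g_{\bar\lambda}\,\mathrm d\nu_\pm=\pm\kappa\delta/2$. By Lemma 2, the optimal utilities satisfy $\pm(\lambda^*_\pm-\bar\lambda)\ge\kappa\delta/(2\gamma)$. Since $\Delta_{\lambda_\pm^*}(t)=\bar\lambda-\lambda_\pm^*$, the Bayes prediction at $t$ is $0$ under $\mathbb P_+$ and $1$ under $\mathbb P_-$. Any value $h(t)$ is at distance at least $1/2$ from one of these. By (1), the corresponding regret is at least $m\kappa\delta/(4\gamma^2)$. Taking $\delta^2=\varepsilon/(1+C/2)$ completes the proof. ∎

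### A.3 Proof of Theorem 8

For measurable $p:\mathcal X\to[0,1]$ and $q:\mathcal X\to I$, put
$$\Phi_{f,s}(p;q,\lambda)=\mathbb E\Big[f\cdot(q-\eta)-\frac\mu2q^2-s\,c_\lambda(p,q)\Big]-\omega(\lambda).$$
Pointwise optimization gives $\mathcal R_M(f,s)=\max_{q,\lambda}\min_p\Phi_{f,s}(p;q,\lambda)$. For fixed $p$, the function $\Phi_{f,s}$ is a jointly concave quadratic in $(q,\lambda)$, by (12) in App. B. At $q=\eta$ it does not depend on $f$:
$$\Phi_{f,s}(p;\eta,\lambda)=-\frac\mu2\mathbb E\eta^2-sD(p)\,(\mathcal U(p)-\lambda)-\omega(\lambda).\tag{11}$$

**The optimal value.** Taking $(q,\lambda)=(\eta,\lambda^*)$ and using (11) gives $\mathcal R_M(f,s)\ge-\frac\mu2\mathbb E\eta^2-\omega(\lambda^*)$. To attain this value, put
$$s^*=\frac{1+\lambda^*}{D(h^*)}\in J,\qquad f^*=\mu\eta+s^*(e_{\lambda^*}+w_{\lambda^*}h^*).$$
Both partial derivatives of $\Phi_{f^*,s^*}(h^*;\cdot,\cdot)$ vanish at $(\eta,\lambda^*)$. By concavity this point is a global maximizer, so $\mathcal R_M(f^*,s^*)\le\Phi_{f^*,s^*}(h^*;\eta,\lambda^*)$. With (11), this proves
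$$\mathcal R_M^*=-\frac\mu2\mathbb E\eta^2-\omega(\lambda^*).$$

**Part (a).** Put $\hat q=q_M(f,s,\hat\lambda)$. The pair (5) is a saddle point (App. B). Hence $\mathcal R_M(f,s)=\Phi_{f,s}(\hat p;\hat q,\hat\lambda)$, and $\hat q$ maximizes $\Phi_{f,s}(\hat p;\cdot,\hat\lambda)$.

By (6) and dominated convergence, $\partial_\lambda\Phi_{f,s}(\hat p;\hat q,\hat\lambda)$ equals the derivative of $\lambda\mapsto\mathbb E\,M(f,s,\lambda,Y)$ at its maximizer $\hat\lambda$. Thus $(\hat q,\hat\lambda)$ satisfies the constrained first-order conditions for $\Phi_{f,s}(\hat p;\cdot,\cdot)$ in each block. The domain is a product of convex sets, and the function is differentiable and jointly concave. So $(\hat q,\hat\lambda)$ is a global maximizer.

Comparing it with the feasible point $(\eta,\mathcal U(\hat p))$ and using (11),
$$\mathcal R_M(f,s)\ge-\frac\mu2\mathbb E\eta^2-\omega(\mathcal U(\hat p)).$$
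Since $\omega'\ge1$ on $[0,1]$, we conclude that $\varepsilon\ge\omega(\lambda^*)-\omega(\mathcal U(\hat p))\ge\lambda^*-\mathcal U(\hat p)$.

**Part (b).** Let $K\ge1$ be a Lipschitz constant of $p_M$ (App. B), and put $\varepsilon_0=1/(64K^2)$. Strong concavity in Lemma 4 gives $(\lambda-\hat\lambda)^2/4\le\varepsilon_0$. Hence $|p_M(f,s,\lambda)-\hat p|\le1/4$ everywhere. Wherever $h_M\ne h^*$, it follows that $|\hat p-h^*|\ge1/4$. Now apply (2) with $\kappa=4$, and then part (a). ∎

### A.4 Proof of Theorem 9

Put $(\zeta,\zeta')=(\beta^2,2+\beta^2)$ for the F$_\beta$-measure and $(\zeta,\zeta')=(1,1)$ for the Jaccard index. Define
$$\rho(h)=\frac{\mathbb E[\eta h]}{\zeta\pi+\mathbb E[(1-\eta)h]},\qquad\rho_\phi(f)=\frac{\pi-\mathsf{FN}_\phi}{\zeta'\pi+\mathsf{FP}_\phi}.$$
For the Jaccard index these are the true and surrogate utilities. For the F$_\beta$-measure, the utilities are $\gamma\rho/(1+\rho)$ and $\gamma\rho_\phi/(1-\rho_\phi)$. We may therefore work with $\rho$ and $\rho_\phi$, whose suprema we denote by $\rho^*$ and $\rho^*_\phi$. The counterexamples below have finite support. Replacing the atoms by disjoint cubes gives counterexamples with densities.

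If $\inf\phi\ge1$, take a noiseless distribution with $\pi=1/2$. The constant scores $f\equiv l\to\infty$ form a maximizing sequence: either $\phi$ is constant, or $\mathsf{FP}_\phi\to\infty$ and the non-positive ratio $\rho_\phi$ tends to $0$. Calibration fails, so assume from now on that $\inf\phi<1$. Then $\rho_\phi^*>0$.

**A necessary condition.** For a finitely supported distribution and $r>0$, put
$$K_\phi(r)=\mathbb E\inf_u\{\eta\phi(u)+r(1-\eta)\phi(-u)\}-\pi(1-\zeta'r).$$
This is the infimum over $f$ of $(\zeta'\pi+\mathsf{FP}_\phi)(r-\rho_\phi(f))$. The first factor is at least $\zeta'\pi$. It stays bounded along maximizing sequences of $\rho_\phi$, because $\rho_\phi^*>0$ and the numerator is at most $\pi$. Hence $K_\phi(\rho^*_\phi)=0$, and scores approaching the pointwise infima at $r=\rho_\phi^*$ form a maximizing sequence.

The function $K_\phi$ is strictly increasing in $r$ and affine in the law of $\eta$. So $\rho^*_\phi$ changes arbitrarily little when an atom of sufficiently small mass is added. The same holds for $\rho^*$, which is the root of $\mathbb E\min\{\eta,r(1-\eta)\}-\pi(1-\zeta r)$.

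Write $o=\eta/(1-\eta)$ for the odds. The Bayes rule predicts $1$ if $o>\rho^*$ and $0$ if $o<\rho^*$. By (1), violating it on an atom costs a fixed positive regret. For the surrogate, replacing $u\ge0$ by $-u$ changes the conditional objective by
$$(\eta-r(1-\eta))\,(\phi(-u)-\phi(u)).$$
By monotonicity and continuity of $\phi$, the infimum can thus be approached with $u>0$ if $o>r$, and with $u\le0$ if $o<r$.

If $\rho^*\ne\rho_\phi^*$, add a small atom with odds strictly between them. We obtain a maximizing sequence that always errs on this atom. Therefore *calibration requires $\rho^*=\rho^*_\phi$ for all finitely supported distributions with $\pi>0$.*

**Part (a).** For a noiseless distribution, $\rho_\phi^*\le1/\zeta'<1/\zeta=\rho^*$.

**Part (b), necessity.** Take $\eta\equiv1-v$ with $0<v<1$, so that $\rho^*=1-v$. The equation $K_\phi(1-v)=0$ reads
$$\inf_u\{\phi(u)+v\phi(-u)\}=v\qquad(0<v<1).$$
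No constant $\phi$ satisfies this, so $\phi(-u)\to\infty$ as $u\to\infty$. The infimum at $v=1/2$ is therefore attained at some $u_0$.

The affine function $v\mapsto\phi(u_0)+v\phi(-u_0)$ dominates $v$ on $(0,1)$ and equals it at $1/2$. Thus $\phi(u_0)=0$ and $\phi(-u_0)=1$, which forces $u_0>0$. Taking $u=0$ and $v\to1$ gives $\phi(0)\ge1/2$. By convexity, $\phi$ is affine on $[-u_0,u_0]$. Being non-negative and non-increasing, it vanishes beyond $u_0$.

**Part (b), sufficiency.** For any distribution and any $f$, put $p=\mathrm{clip}_{[0,1]}((1+f/u_0)/2)$. Then $\phi(f)\ge1-p$ and $\phi(-f)\ge p$, so $\rho_\phi(f)\le\rho(p)$. Equality holds when $f$ takes values in $\{\pm u_0\}$, so $\rho_\phi^*=\rho^*$. Since $\mathbf 1\{f>0\}=\mathbf 1\{p>1/2\}$, calibration follows from (2) with $\kappa=2$.

**Part (c).** The assumption on $\tau$ says that $\tau<\zeta/\zeta'$. Choose $o$ with $1/\zeta<o<1/(\tau\zeta')$, and add an atom with odds $o$ to a noiseless distribution. As its mass tends to zero, $\rho^*\to1/\zeta$ and $\rho_\phi^*\to1/\zeta'$, so the optimal surrogate utility tends to $1$.

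For small mass, $r=\rho_\phi^*$ satisfies $\tau o<r<o$, and $o>\rho^*$. The right and left derivatives of $u\mapsto o\phi(u)+r\phi(-u)$ at zero satisfy
$$o\phi'_+(0)-r\phi'_-(0)\ge(\tau o-r)\phi'_-(0)\ge0,$$
$$o\phi'_-(0)-r\phi'_+(0)\le(o-r)\phi'_+(0)\le0.$$
Thus some maximizing sequence has score $0$ on the atom. It predicts $0$ there, while the Bayes rule predicts $1$. ∎

## B Proofs of Convexity and Smoothness

We use a standard envelope argument. Let $F(z,v)$ be defined on a product of convex subsets of Hilbert spaces. Suppose that $\nabla_zF$ is Lipschitz in $(z,v)$, and that $F(z,\cdot)$ is $\alpha$-strongly concave with maximizer $v(z)$. Write $v=v(z)$ and $v'=v(z')$. Then
$$\alpha\|v-v'\|^2\le[F(z,v)-F(z',v)]-[F(z,v')-F(z',v')]\le C\|z-z'\|\,\|v-v'\|,$$
so $v(\cdot)$ is Lipschitz. The increment of $\max_vF$ from $z$ to $z'$ lies between $F(z',v)-F(z,v)$ and $F(z',v')-F(z,v')$. Hence $\max_vF$ has the Lipschitz gradient $\nabla_zF(z,v(z))$.

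*Proof of Lemma 3.* Since $b\ge0$ on $[0,1]^2$, the map $r\mapsto g_r(q)$ is non-increasing. So the maximand in (3) is jointly convex in $(u,\lambda)$ for each $q$, and so is $L$. Each $g_r$ is convex in $q$, so the maximand is 1-strongly concave in $q$ for $\lambda\ge0$. Its gradient in $(u,\lambda)$ is $(q-y,-g_\lambda(q))$, which is bounded and Lipschitz. The envelope argument applies. ∎

*Proof of Lemma 4.* The loss $M$ is a maximum of affine functions of $(u,s)$, so $M$ is convex in $(u,s)$ and $\mathcal R_M$ is convex. Write $z=(u,s,\lambda)$ and
$$F(z;p,q)=u(q-y)-\frac\mu2q^2-s\,c_\lambda(p,q)-\omega(\lambda),$$
so that $M=\max_{q\in I}\min_{p\in[0,1]}F$. Because $|s\,\partial_qb(p,q)|\le2B/d=\sqrt\mu/2$,
$$\nabla^2_{(q,\lambda)}\Big[F+\frac{\mu q^2+\lambda^2}4\Big]=\begin{pmatrix}-\mu/2&s\,\partial_qb\\ s\,\partial_qb&-1/2\end{pmatrix}\preceq0.\tag{12}$$
Minimization over $p$ and partial maximization over $q$ preserve concavity. Hence $M+\lambda^2/4$ is concave in $\lambda$.

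Next, (5) is a saddle point of $F(z;\cdot,\cdot)$. The value $q_M$ maximizes the quadratic $F(z;p_M,\cdot)$ on $I$. Since $t_\lambda\in I$, we have $q_M\le t_\lambda$ if $p_M=0$, $q_M=t_\lambda$ if $0<p_M<1$, and $q_M\ge t_\lambda$ if $p_M=1$. Thus $p_M$ maximizes $p\,\Delta_\lambda(q_M)$, and so it minimizes $F(z;\cdot,q_M)$.

The maps $p_M$ and $q_M$ are locally Lipschitz, and they are constant for large positive $u$ and for large negative $u$. They are therefore Lipschitz on $\mathbb R\times J\times[0,1]$. If $(p,q)$ and $(p',q')$ are the saddle points (5) at $z$ and $z'$, then
$$F(z';p',q)-F(z;p',q)\le M(z')-M(z)\le F(z';p,q')-F(z;p,q').$$
It follows that $\nabla M=\nabla_zF(z;p_M,q_M)$. This is (6), and it is bounded and Lipschitz.

Finally, $\mathcal R_M(f,s)$ is the maximum over $(q,\lambda)$ of $\min_p\Phi_{f,s}(p;q,\lambda)$, with $\Phi$ as defined in App. A.3. This function is uniformly strongly concave by (12). Its gradient in $(f,s)$ is $(q-\eta,\,-\mathbb E\,g_\lambda(q))$, which is Lipschitz because $I$ is compact. The envelope argument shows that $\mathcal R_M$ has a Lipschitz gradient. ∎

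## C Proof of the Finite-sample Bounds

We use the contraction inequality of Maurer (2016). For $K$-Lipschitz functions $\psi_i$ on a Euclidean space, a class of vector-valued maps $v$, and independent Rademacher signs,
$$\mathbb E\sup_v\sum_i\sigma_i\psi_i(v(x_i))\le\sqrt2K\,\mathbb E\sup_v\sum_{i,l}\sigma_{il}v_l(x_i).$$

Let $\hat{\mathbb E}$ denote the sample average, and put
$$Z=\sup_{f,s,\lambda}(\mathbb E-\hat{\mathbb E})M+\sup_{f,s,\lambda}(\hat{\mathbb E}-\mathbb E)M.$$
By Lemma 4, $M$ is Lipschitz in $(u,s,\lambda)$, with a constant depending only on the metric and $d$. Symmetrization and contraction with $v(x)=(f(x),s,\lambda)$ give
$$\mathbb EZ\le C'\big(\mathfrak R_n(\mathcal F)+n^{-1/2}\big).$$

The empirical minimizer has excess risk at most $A_M+Z$. Its empirical inner maximizer is suboptimal by at most $Z$ for the population inner problem. If $Z\le\varepsilon_0$, Theorem 8(b) applies. Otherwise the regret is at most $1<Z/\varepsilon_0$. In either case,
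$$\lambda^*-\mathcal U(\hat h_M)\le\frac{4B}d\,(A_M+Z)+\frac Z{\varepsilon_0}.$$
Taking expectations proves the second bound of Theorem 10.

For $L$, Lemma 3 and the same deviation estimate bound the expected excess risk by $A_L+C'(\mathfrak R_n(\mathcal F)+n^{-1/2})$. Theorem 6 and Jensen's inequality give the first bound. ∎
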